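# THE SPEED OF ITERATIVELY REWEIGHTED LEAST SQUARES WITH PRIOR INFORMATION: WHEN ACCURATE INFORMATION HELPS AND WHEN IT HURTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iteratively reweighted least squares (IRLS) can exploit a known part of the support of a sparse vector by multiplying the corresponding weights by a small number $\tau$. Miosso et al. observed that this saves iterations. Popov built the device into the algorithm of Daubechies et al. and studied its convergence, but not its speed. We ask what perfectly accurate prior information does to the rate of convergence, and we answer the question for Gaussian matrices.

Suppose that $M$ positions of the support are known and $L$ are not. If the known positions are independent of the matrix, the linear convergence factor is multiplied by $\sqrt{(L+\tau^2M)/(L+M)}$, and its high-dimensional limit has a closed form. This holds for the worst-case rate of Popov's algorithm, and for every run after a small change in the smoothing rule. If the known positions may depend on the matrix, the effect can be reversed. In an open region of the phase diagram, recovery succeeds with no prior information and fails with a suitable set of correct positions.

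## TABLE OF CONTENTS

1. Introduction to Sparse Recovery with Prior Information
2. Iteratively Reweighted Least Squares and Its Rate
3. Rate of Convergence of IRLS
4. The Effect of Accurate Prior Information
5. Conclusion

# CHAPTER 1: INTRODUCTION TO SPARSE RECOVERY WITH PRIOR INFORMATION

Compressive sensing seeks a vector $x^*\in\mathbb R^N$ with $K\ge1$ nonzero entries from measurements $y=\Phi x^*$, where $\Phi$ is an $m\times N$ matrix and $m<N$. Write $\mathcal N$ for the null space of $\Phi$ and $F(y)=x^*+\mathcal N$ for the solution set. Let $S$ be the support of $x^*$, let $T=S^c$, and let $s_j=\operatorname{sign}x_j^*$ for $j\in S$.

The standard method minimizes the $l_1$-norm over $F(y)$. It has two kinds of guarantee. The first covers all $K$-sparse vectors at once and rests on the *null space property* (NSP): for some $\gamma<1$,
$$\|h_I\|_1\le\gamma\|h_{I^c}\|_1\qquad\text{for all }h\in\mathcal N,\ |I|\le K .$$
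The second concerns one fixed vector and a Gaussian matrix. In that setting, success and failure are separated by the weak threshold curve of Donoho and Tanner [5].

Now suppose that a set $\Delta\subset S$ is known in advance. Put $M=|\Delta|$ and $L=K-M$. Fix $\tau\in(0,1]$, and let $\tau_j=\tau$ on $\Delta$ and $\tau_j=1$ elsewhere. Define
$$f_\varepsilon(z)=\sum_{j=1}^N\tau_j(z_j^2+\varepsilon^2)^{1/2}.\tag{1.1}$$
*Weighted $l_1$-minimization* minimizes $f_0$ over $F(y)$.

Both kinds of guarantee favor the use of $\Delta$. Mansour and Saab [14, Corollary 11] showed that under the NSP an accurate set never spoils recovery. Khajehnejad et al. [9] and Stojnic [18] computed improved Gaussian thresholds for prior information fixed independently of $\Phi$.

These results count measurements. Our question concerns iterations: *by how much does an accurate set $\Delta$ accelerate IRLS, and must it accelerate IRLS at all?*

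# CHAPTER 2: ITERATIVELY REWEIGHTED LEAST SQUARES AND ITS RATE

Miosso et al. [15] reported from simulations that prior information reduces the number of IRLS iterations. Popov [17] combined their weights with the smoothing rule of Daubechies et al. [3]. His algorithm follows, together with a variant. Here $r(z)_i$ is the $i$-th largest absolute value of an entry of $z$.

*Algorithms A and B. Choose positive weights $w^0$ and $\varepsilon_0>0$. For $n=0,1,\dots$, put*
$$
\begin{aligned}
x^{n+1}&=\arg\min_{z\in F(y)}\sum_jw_j^nz_j^2,\\
\varepsilon_{n+1}&=\min\Big(\varepsilon_n,\ \frac{r(x^{n+1}_{\Delta^c})_{L+1}}{N_{n+1}}\Big),\\
w_j^{n+1}&=\tau_j\big[(x_j^{n+1})^2+\varepsilon_{n+1}^2\big]^{-1/2},
\end{aligned}\tag{2.1}
$$
*stopping if $\varepsilon_{n+1}=0$. Algorithm A uses $N_n=N$. Algorithm B uses $N_n=N+n$.*

Algorithm A is Popov's, who starts from $w_j^0=\tau_j$ and $\varepsilon_0=1$. For $\Delta=\emptyset$ it is the algorithm of [3]. A *run* is the sequence generated from any one starting choice.

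Earlier rate theorems for sparse recovery by IRLS give upper bounds under the NSP, without prior information. Daubechies et al. [3, Theorem 6.1] and Aravkin et al. [2, Theorem III.6] obtained local factors larger than $\gamma$. Kümmerle et al. obtained a global factor that depends on the dimension [11], and more recently rates for the nuclear norm [10]. Such upper bounds cannot decide whether one choice of weights is faster than another.

Exact rates are known for the Douglas–Rachford method [4]. They are also known for unsmoothed IRLS in the nondegenerate case, where the minimizer has $m$ nonzero entries and the dual solution is unique (see Osborne [16]). Sparse recovery is degenerate: the dual solutions typically fill a polytope of dimension $m-K$.

We need a few constructions. When the columns indexed by $S$ are independent,
$$\|h\|:=\|h_T\|_1$$
is a norm on $\mathcal N$. Put
$$
\ell(h)=-\sum_{j\in S}\tau_js_jh_j,\qquad
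\rho=\rho_\Delta=\max_{0\ne h\in\mathcal N}\frac{\ell(h)}{\|h\|},\qquad
\kappa=\max_{0\ne h\in\mathcal N}\frac{\|h_T\|_2}{\|h\|}\le1 .\tag{2.2}
$$
For $h\in\mathcal N$ we have
$$f_0(x^*+h)\ge f_0(x^*)+\|h\|-\ell(h),\tag{2.3}$$
with equality for small $h$. Thus $x^*$ is the unique minimizer of $f_0$ on $F(y)$ exactly when $\rho<1$, and it is not a minimizer when $\rho>1$. By duality, $\rho$ is the least value of $\|u_T\|_\infty$ among vectors $u$ in the row space with $u_j=\tau_js_j$ on $S$. These are the familiar dual certificates [6].

Let $\eta^n=x^n-x^*$ and $E_n=\|\eta^n\|$. The *rate* of a run is $\limsup E_n^{1/n}$, which does not depend on the choice of norm. Let $R_\Delta$ be the supremum of the rates of all runs of Algorithm A.

**Theorem 1.** *Fix $x^*$ and $\tau$, and let $K<m\le N-K$. For almost every $\Phi$, the following hold for all $\Delta\subset S$.*

*(i) If $\rho<1$, every run of Algorithm B converges to $x^*$, and $E_{n+1}/E_n\to\rho$. If $\rho\ge1$, no run of Algorithm B converges to $x^*$.*

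*(ii) If $\rho+\kappa<1$, every run of Algorithm A converges to $x^*$, and*
$$\frac{\rho}{(1+40N\kappa^2)^2}\le\liminf E_n^{1/n}\le\limsup\frac{E_{n+1}}{E_n}\le(1+\kappa)\rho .$$

*(iii) If $\rho+\kappa<1$, then $\rho<R_\Delta\le(1+\kappa)\rho$.*

The NSP is not assumed. For the Gaussian matrices of Chapter 4, $\kappa=O(N^{-1/2})$.

# CHAPTER 3: RATE OF CONVERGENCE OF IRLS

This chapter proves Theorem 1 through a series of lemmas. The descent inequality (3.3) and the Cauchy–Schwarz argument behind (3.7) come from [3]. The main work is the lower bound on the rate.

The first lemma identifies the exceptional matrices.

**Lemma 3.1.** *For almost every $\Phi$ and all $\Delta\subset S$:*

*(a) Any $m$ columns of $\Phi$ are independent, and $x^*$ is the only vector in $F(y)$ with at most $K$ nonzero entries.*

*(b) No nonzero $h\in\mathcal N$ with at most $m-K+1$ nonzero entries in $T$ satisfies $\ell(h)=\|h\|$.*

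*(c) Suppose that $\mu>0$, that $\xi\in\mathcal N$ has $\|\xi_T\|_\infty=N$, and that*
$$\mu\sum_{j\in T}\frac{\xi_jh_j}{(1+\xi_j^2)^{1/2}}=\ell(h)\qquad\forall h\in\mathcal N.\tag{3.1}$$
*Then $|\xi_j|=N$ for only one $j\in T$.*

Proof: We may fix $\Delta$ and take $\Phi$ Gaussian.

(a) Independence of the columns is clear. If $|S'|=K$ and $S'\ne S$, then $y$ involves a column independent of $\Phi_{S'}$. Since $K<m$, almost surely $y$ is outside the range of $\Phi_{S'}$.

(b) For $I\subset T$ with $|I|=m-K+1$, the null vectors supported on $S\cup I$ form a uniformly random line in $\mathbb R^{m+1}$. The solutions of $\ell(h)=\|h_I\|_1$ lie in finitely many fixed hyperplanes.

(c) The vectors $\xi\in\mathbb R^N$ with two entries in $T$ equal to $\pm N$ form finitely many affine spaces of dimension $N-2$. Taking $h=\xi$ in (3.1) determines $\mu$ smoothly from $\xi$. Condition (3.1) then says that $\mathcal N\subset u^\perp$, where $u\perp\xi$ is a nonzero vector depending smoothly on $\xi$.

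The $(N-m)$-dimensional subspaces with $\xi\in\mathcal N\subset u^\perp$ form a manifold of dimension $(N-m-1)(m-1)$. Adding $N-2$ gives $m(N-m)-1$, one less than the dimension of the Grassmannian. Hence the offending null spaces have measure zero. □

We assume these properties from now on. With $\langle u,v\rangle_w=\sum_jw_ju_jv_j$, the least squares step is characterized by
$$\langle x^{n+1},h\rangle_{w^n}=0\qquad\forall h\in\mathcal N.\tag{3.2}$$

No run stops or reaches $x^*$. Indeed, stopping forces $x^{n+1}=x^*$ by (a). Then (3.2) puts a nonzero vector supported on $S$ in the row space, which is impossible because $\Phi_T$ has rank $m$. The same observation gives $\rho>0$.

Concavity of the square root and (3.2) give, for $n\ge1$,
$$
\begin{aligned}
f_{\varepsilon_{n+1}}(x^{n+1})-f_{\varepsilon_n}(x^n)
&\le\tfrac12\big(\|x^{n+1}\|_{w^n}^2-\|x^n\|_{w^n}^2\big)\\
&=-\tfrac12\|x^{n+1}-x^n\|_{w^n}^2 .
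\end{aligned}\tag{3.3}
$$
In particular, every run is bounded.

Put $r_n=r(x^n_{\Delta^c})_{L+1}$ and $b_n=\kappa N/N_n\le1$. Since $|S\setminus\Delta|=L$,
$$0<r_n\le\|\eta^n_T\|_\infty\le\kappa E_n,\qquad N\varepsilon_n\le b_nE_n.\tag{3.4}$$
Moreover, $r_n=\|\eta_T^n\|_\infty$ when $x^n$ is close to $x^*$.

The next lemma gives convergence from an arbitrary start.

**Lemma 3.2.** *If $\rho+\lim b_n<1$, then $x^n\to x^*$.*

Proof: Suppose that $\inf r_n>0$. Then $\inf E_n>0$, and $\varepsilon_n\ge c/N_n$ for some $c>0$, so $\sum\varepsilon_n=\infty$. By (2.3), (3.4), convexity and (3.2),
$$
\begin{aligned}
(1-\rho-b_n)E_n&\le f_{\varepsilon_n}(x^n)-f_{\varepsilon_n}(x^*)\le\langle x^n,\eta^n\rangle_{w^n}\\
&=\langle x^n-x^{n+1},\eta^n\rangle_{w^n}\le\varepsilon_n^{-1/2}\|x^n-x^{n+1}\|_{w^n}\|\eta^n\|_2 .
\end{aligned}
$$
By (3.3), $\sum\|x^n-x^{n+1}\|_{w^n}^2<\infty$. Hence the right side has lower limit zero, a contradiction.

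Therefore $\varepsilon_n\to0$, and a subsequence of $(x^n)$ converges to a vector with at most $L$ nonzero entries outside $\Delta$. That vector is $x^*$ by Lemma 3.1(a). By monotonicity, $f_{\varepsilon_n}(x^n)\to f_0(x^*)$. Now (2.3) gives $E_n\to0$. □

In the next three lemmas we consider a run that converges to $x^*$, and we rescale its error. Put
$$p^n=\frac{\eta^n}{E_n},\qquad e_n=\frac{\varepsilon_n}{E_n},\qquad\mu_n=\frac{E_{n+1}}{E_n},\qquad\sigma_n=\ell(p^n)\le\rho,$$
and
$$c_j^n=\big[(p_j^n)^2+e_n^2\big]^{1/2},\qquad\langle u,v\rangle_n=\sum_{j\in T}\frac{u_jv_j}{c_j^n}.$$
Equation (3.2) becomes
$$\mu_n\langle p^{n+1},h\rangle_n=\ell_n(h):=-\sum_{j\in S}w_j^nx_j^{n+1}h_j\qquad\forall h\in\mathcal N.\tag{3.5}$$
On $S$ we have $w_j^nx_j^{n+1}=\tau_js_j+O(E_n+E_{n+1})$. Hence $|\ell_n(h)-\ell(h)|\le\delta_n\|h\|$ on $\mathcal N$, with $\delta_n=O(E_n+E_{n+1})$.

Define
$$C_n=\sum_{j\in T}c_j^n,\qquad\tilde C_n=\sum_{j\in T}\big[(p_j^{n+1})^2+e_n^2\big]^{1/2},$$
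$$X_n=\|p^{n+1}\|_n^2,\qquad D_n=\|p^{n+1}-p^n\|_n,\qquad t_n=\min(1,D_n).$$
Both $C_n$ and $\tilde C_n$ lie in $[1,1+b_n]$. Also $\|p^n\|_n\le1$, and Cauchy–Schwarz gives $\|h\|^2\le C_n\|h\|_n^2$. Therefore
$$(1+b_n)^{-1}\le X_n\le(1+D_n)^2.\tag{3.6}$$
Taking $h=p^{n+1}$ in (3.5) yields
$$0<\mu_n=\frac{\ell_n(p^{n+1})}{X_n}\le(1+b_n)(\sigma_{n+1}+\delta_n).\tag{3.7}$$

With $e_n=0$ and $\ell_n=\ell$, recursion (3.5) would be Lawson's algorithm [12] for the certificate of least maximum norm, and $\sigma_n$ would be nondecreasing. The following lemma measures how far smoothing disturbs Lawson's monotonicity.

**Lemma 3.3.** *We have $\ell_n(p^n)=(1-q_n)\,\ell_n(p^{n+1})$, where*
$$q_n\ge\tilde C_n-C_n+\tfrac18t_n^2-b_n(b_n+2t_n).\tag{3.8}$$

Proof: By (3.5), the identity holds with
$$q_nX_n=\langle p^{n+1},p^{n+1}-p^n\rangle_n=\tfrac12\big(X_n-\|p^n\|_n^2\big)+\tfrac12D_n^2 .$$
By concavity of the square root, the first term on the right is at least $\tilde C_n-C_n$. By (3.6),
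$$D_n^2/X_n\ge t_n^2/4,\qquad|X_n^{-1}-1|\le b_n+2t_n .$$
Divide by $X_n$ and use $|\tilde C_n-C_n|\le b_n$. □

Next we show that Algorithm B cannot approach $x^*$ sublinearly.

**Lemma 3.4.** *If a run of Algorithm B converges to $x^*$, then $\limsup\mu_n<1$.*

Proof: Here $b_n\to0$, so by (3.7) it suffices to show that $\limsup\sigma_n<1$. The values $f_{\varepsilon_n}(x^n)$ decrease to $f_0(x^*)$. Equality in (2.3) therefore gives $0\le E_n(1-\sigma_n)+N\varepsilon_n$ for large $n$. Thus $\sigma_n\le1+b_n$.

Suppose that $\sigma_n\to1$ along a subsequence. Along it, $\ell_n(p^n)\to1$ and $0<\ell_n(p^{n+1})\le1+o(1)$, so $\limsup q_n\le0$. But (3.8) gives $q_n\ge t_n^2/8-4b_n$. Hence $q_n\to0$ and $D_n\to0$. By (3.6) and (3.7), $X_n\to1$ and $\mu_n\to1$.

Pass to a further subsequence on which $p^n\to p$. Then $p^{n+1}\to p$ as well. In the limit, (3.5) gives
$$\ell(h)=\sum_{j\in T}\operatorname{sign}(p_j)h_j$$
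for every $h\in\mathcal N$ such that $h_T$ is supported within the support of $p_T$.

Consider the nonzero $h\in\mathcal N$ whose nonzero entries in $T$ have the same signs as the corresponding entries of $p$. The vector $p$ is one of them, and all of them satisfy $\ell(h)=\|h\|$. Choose one for which the support $I$ of $h_T$ is smallest.

If $|I|>m-K+1$, there is a null vector $h'$ supported on $S\cup I$ and not parallel to $h$. Moving from $h$ along $h'$ or $-h'$ until an entry in $I$ first vanishes contradicts minimality. So $|I|\le m-K+1$, contrary to Lemma 3.1(b). □

The last lemma is the key to the lower bounds.

**Lemma 3.5.** *Suppose that $\limsup\mu_n<1$. For all large $n$,*
$$\rho-\delta_n\le\mu_n\big(1+\kappa\sqrt{NN_n}\,D_n\big),\qquad D_n\le2\kappa\sqrt{NN_n}.\tag{3.9}$$
*Moreover, for large $n$ we have $\sigma_n>0$, and $V_n=\log\sigma_n-C_n+Ne_n$ satisfies $V_n\le\log\rho$ and*
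$$V_{n+1}-V_n\ge\tfrac1{16}t_n^2-50b_n^2-\zeta_n,\qquad\text{where }\sum|\zeta_n|<\infty.\tag{3.10}$$

Outline of the Proof: The rescaled smoothing parameter $e_n$ need not be monotone. Its decreases, however, are controlled by the movement of $p^n$, and Lemma 3.3 supplies a gain that is quadratic in this movement.

Proof: Let $a_n=\|p_T^n\|_\infty\in[1/N,\kappa]$. Choose $n_0$ so that $r_k=a_kE_k$ and $E_{k+1}\le E_k$ for $k\ge n_0$. Since $\varepsilon_n\to0$, for large $n$ we have $\varepsilon_n=r_k/N_k$ for some $k\in[n_0,n]$. Hence $e_n\ge1/(NN_n)$, and
$$\|h\|_n\le e_n^{-1/2}\|h_T\|_2\le\kappa\sqrt{NN_n}\,\|h\|\qquad\forall h\in\mathcal N.$$
This proves the second inequality in (3.9).

For the first, choose $h^*\in\mathcal N$ with $\|h^*\|=1$ and $\ell(h^*)=\rho$. Insert it in (3.5), write $p^{n+1}=p^n+(p^{n+1}-p^n)$, and use $\langle p^n,h^*\rangle_n\le1$.

By (3.9), $\mu_n\ge c/N_n$ with $c>0$ independent of $n$. The numbers $\delta_n$ decay geometrically, so
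$$\sigma_{n+1}\ge\mu_nX_n-\delta_n\ge\frac{c}{4N_n}$$
for large $n$. Thus $\delta_n/\sigma_n$ and $\delta_n/\sigma_{n+1}$ are summable. Lemma 3.3 now gives
$$\log\sigma_{n+1}-\log\sigma_n=-\log(1-q_n)-\zeta_n'\ge q_n-\zeta_n',\qquad\sum|\zeta_n'|<\infty.\tag{3.11}$$

Next,
$$C_{n+1}-\tilde C_n\le N(e_{n+1}-e_n)_+=N(e_{n+1}-e_n)+N(e_n-e_{n+1})_+ .\tag{3.12}$$
If $e_{n+1}<e_n$, then $\varepsilon_{n+1}<\varepsilon_n$, because $E_{n+1}\le E_n$. In that case $e_{n+1}=a_{n+1}/N_{n+1}$, while $e_n\le a_n/N_n$. Also
$$|a_n-a_{n+1}|\le\kappa\min\big(1,\|p^{n+1}-p^n\|\big)\le\kappa\min(1,\sqrt2D_n)\le\tfrac32\kappa t_n .$$
It follows that
$$N(e_n-e_{n+1})_+\le\tfrac32b_nt_n+(b_n-b_{n+1}).\tag{3.13}$$

Combining (3.8) with (3.11)–(3.13), we obtain
$$V_{n+1}-V_n\ge\tfrac18t_n^2-b_n^2-\tfrac72b_nt_n-(b_n-b_{n+1})-\zeta_n' .$$
Since $\frac72b_nt_n\le\frac1{16}t_n^2+49b_n^2$ and $b_n$ is nonincreasing, this is (3.10). Finally, $V_n\le\log\rho$ because $C_n\ge1\ge Ne_n$. □

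**Proof of Theorem 1:**

(i) If $\rho<1$, every run converges to $x^*$ by Lemma 3.2. Now let $\rho$ be arbitrary, and take any run that converges to $x^*$. Lemmas 3.4 and 3.5 apply.

Since $\sum b_n^2<\infty$ and $V_n$ is bounded above, (3.10) shows that $V_n$ converges and that $\sum t_n^2<\infty$. Hence $\sigma_n$ converges to some $\sigma\le\rho$, and $\sum D_n^2<\infty$. By (3.6) and (3.7), $\mu_n\to\sigma$.

Since $\sum1/N_n=\infty$, we have $\liminf N_nD_n^2=0$. Then (3.9) gives $\sigma\ge\rho$. Thus $\mu_n\to\rho$, and Lemma 3.4 forces $\rho<1$.

(ii) Here $b_n=\kappa$. Lemma 3.2 gives convergence, and (3.7) gives $\limsup\mu_n\le(1+\kappa)\rho<1$.

By (3.10), the Cesàro means of $t_n^2$ have upper limit at most $800\kappa^2$. Those of $t_n$ therefore have upper limit at most $29\kappa$. Treating the cases $D_n\le1$ and $D_n>1$ separately and using (3.9), we find
$$\kappa ND_n\le\kappa Nt_n+2\kappa^2N^2t_n^2 .$$
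So the means of $1+\kappa ND_n$ have upper limit at most
$$1+29N\kappa^2+1600N^2\kappa^4\le(1+40N\kappa^2)^2 .$$
Take geometric means in the first inequality of (3.9). The inequality of arithmetic and geometric means then gives the lower bound.

(iii) The upper bound follows from (ii). For the lower bound we find a fixed point of the rescaled iteration, and then a run that approaches it.

For $\mu>\rho$, the function $\mu\sum_T(1+\xi_j^2)^{1/2}-\ell(\xi)$ is coercive on $\mathcal N$ and has positive definite Hessian. Its minimizer $\xi$ depends continuously on $\mu$ and satisfies (3.1). Put $a=\|\xi_T\|_\infty$. Taking $h=h^*$ and $h=\xi$ in (3.1) gives
$$\frac\rho\mu\le\frac{a}{(1+a^2)^{1/2}}\le\frac{N\rho}\mu .$$
Thus $a\to\infty$ as $\mu\downarrow\rho$, and $a\to0$ as $\mu\to\infty$. Fix $\mu>\rho$ with $a=N$.

By (3.1) with $h=\xi$ and Cauchy–Schwarz, $\mu\|\xi\|^2/(\|\xi\|+N)\le\rho\|\xi\|$. Since $N=a\le\kappa\|\xi\|$, we get $\mu\le(1+\kappa)\rho<1$.

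Suppose that the current iterate is $x^*+\varepsilon v$, with $v\in\mathcal N$ and smoothing parameter $\varepsilon$. The next iterate is $x^*+\varepsilon\Psi$, where $\Psi=\Psi(\varepsilon,v)\in\mathcal N$ solves
$$\sum_{j\in T}\frac{\Psi_jh_j}{(1+v_j^2)^{1/2}}+\sum_{j\in S}\frac{\tau_j(x_j^*+\varepsilon\Psi_j)h_j}{[(x_j^*+\varepsilon v_j)^2+\varepsilon^2]^{1/2}}=0\qquad\forall h\in\mathcal N.$$
This linear system is nonsingular at $\varepsilon=0$. Hence $\Psi$ is smooth near $z^*=(0,\xi)$, and $\Psi(z^*)=\mu\xi$. By Lemma 3.1(c), the function $\Theta=\|\Psi_T\|_\infty/N$ is also smooth there, with $\Theta(z^*)=\mu$. The smooth map
$$P(\varepsilon,v)=(\Theta\varepsilon,\ \Psi/\Theta)$$
fixes $z^*$. Near $z^*$ we have $0<\Theta<1$, so for $\varepsilon>0$ this map is exactly one step of Algorithm A.

The Jacobian $J$ of $P$ at $z^*$ has first row $(\mu,0)$. Its generalized eigenspace for $\mu$ therefore contains a vector $z$ with first coordinate $1$.

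We now use Irwin's method for stable manifolds [8]. Choose $\bar\mu\in(\mu,1)$ different from the moduli of the eigenvalues of $J$. On the Banach space of sequences $(z_n)_{n\ge0}$ with norm $\sup\bar\mu^{-n}|z_n|$, consider
$$(z_n)\mapsto\big(z^*+z_{n+1}-P(z^*+z_n)\big).$$
This map is $C^1$ near $0$, and its derivative at $0$ is $(z_n)\mapsto(z_{n+1}-Jz_n)$. The derivative is onto: solve forward on the spectral subspace inside the circle of radius $\bar\mu$, and backward on the one outside. Its kernel is finite-dimensional and contains $(J^nz)$.

The implicit function theorem gives orbits of $P$ of the form $z^*+tJ^nz+o(t)\bar\mu^n$ as $t\to0$, uniformly in $n$. For small $t>0$ the first coordinate starts positive, and it stays positive because $\Theta>0$. Such an orbit is a run of Algorithm A. It converges to $z^*$, so $E_{n+1}/E_n\to\mu>\rho$. ∎

# CHAPTER 4: THE EFFECT OF ACCURATE PRIOR INFORMATION

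We now answer the question of Chapter 1. The vector $x^*$ is fixed, and $\Phi$ has independent standard normal entries. Limits of random quantities are in probability, as $N\to\infty$ with
$$m/N\to\alpha,\qquad K/N\to\beta,\qquad0<\beta<\alpha<1-\beta.\tag{4.1}$$

Let $g$ be a standard normal variable, and put $\psi_k(t)=\mathbb E(|g|-t)_+^k$. Define $\lambda>0$ and $\rho_0>0$ by
$$\mathbb P(|g|>\lambda)=\frac{\alpha-\beta}{1-\beta},\qquad\rho_0^2=\frac{\beta\lambda}{(1-\beta)\psi_1(\lambda)}.\tag{4.2}$$

We use two published results.

*The Kashin–Garnaev–Gluskin theorem [7].* For each $c>0$ there is a constant $C$ with the following property. With probability tending to one as $d\to\infty$, every vector in a uniformly random subspace of $\mathbb R^d$ of codimension at least $cd$ satisfies $\|v\|_2\le Cd^{-1/2}\|v\|_1$.

The space $\{h_T:h\in\mathcal N\}$ is uniformly random of codimension $m-K$. Hence, with probability tending to one,
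$$N\kappa^2\le C(\alpha,\beta).\tag{4.3}$$

*The approximate kinematic formula [1, Theorem I and Proposition 2.4].* For a closed convex cone $\mathcal C\subset\mathbb R^d$, let $\operatorname{sd}(\mathcal C)$ be the expected squared length of the projection of a standard normal vector onto $\mathcal C$. Let $0<\eta<1$ and $a=\sqrt{8d\log(4/\eta)}$. A uniformly random subspace of codimension $k$ meets $\mathcal C\setminus\{0\}$ with probability at most $\eta$ if $\operatorname{sd}(\mathcal C)\le k-a$. It does so with probability at least $1-\eta$ if $\operatorname{sd}(\mathcal C)\ge k+a$.

The first lemma separates the weights from the randomness.

**Lemma 4.1.** *Let $\Delta$ and $\tau$ be fixed. There are a standard normal $(m-K+1)\times(N-K)$ matrix $G$ and an independent standard normal vector $\mathbf g$ such that*
$$\rho_\Delta=\frac{\sqrt{L+\tau^2M}}{\Lambda},\qquad\Lambda=\min\{\|v\|_1:Gv=\mathbf g\}.$$

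Proof: Let $\hat s\in\mathbb R^S$ be the unit vector with entries $\tau_js_j/\sqrt{L+\tau^2M}$. Let the columns of $U$ be an orthonormal basis of $\hat s^\perp$. Then $\Phi_S\hat s$, $W=\Phi_SU$ and $\Phi_T$ are independent and standard normal.

Write $h_S=-a\hat s+Uz$ and $h_T=v$. Then $\ell(h)=a\sqrt{L+\tau^2M}$, and the equation $\Phi h=0$ reads
$$Wz=a\Phi_S\hat s-\Phi_Tv.\tag{4.4}$$
Let the columns of $Q=Q(W)$ be an orthonormal basis of the orthogonal complement of the range of $W$. Put $G=Q^{\mathsf T}\Phi_T$ and $\mathbf g=Q^{\mathsf T}\Phi_S\hat s$. These are standard normal, and they are independent of each other and of $W$.

Equation (4.4) has a solution $z$ exactly when $Gv=a\mathbf g$. Maximizing $a/\|v\|_1$ gives the formula. □

The asymptotics of minimum $l_1$-norm interpolation are known (see Li and Wei [13]). For completeness, we derive the two facts that we need.

**Lemma 4.2.** *Let $b_*=\sqrt\beta/\rho_0$. Then $\Lambda/\sqrt N\to b_*$, and any minimizer $v$ satisfies*
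$$1+\|v\|_2^2\ge\frac{\alpha-\beta}{\lambda^2b_*^2}-o(1).$$

Proof: Gaussian integration by parts gives $\psi_2(\lambda)+\lambda\psi_1(\lambda)=\mathbb P(|g|>\lambda)$. Since $\lambda b_*^2=(1-\beta)\psi_1(\lambda)$, it follows that
$$\lambda^2b_*^2+(1-\beta)\psi_2(\lambda)=\alpha-\beta.\tag{4.5}$$

For $b>0$, we have $\Lambda\le b\sqrt N$ exactly when the uniformly random subspace $\{(a,v):Gv=a\mathbf g\}$ contains a nonzero point of
$$\mathcal C_b=\{(a,v):\|v\|_1\le b\sqrt N\,a\}.$$
The polar cone consists of the points $(-b\sqrt Nt,v')$ with $\|v'\|_\infty\le t$. The length of the projection onto a cone is the distance to its polar. Hence
$$\frac{\operatorname{sd}(\mathcal C_b)}N=\frac1N\,\mathbb E\min_{t\ge0}\Big[(g_0+b\sqrt Nt)^2+\sum_{j\in T}(|g_j|-t)_+^2\Big]\longrightarrow\min_{t\ge0}\big[b^2t^2+(1-\beta)\psi_2(t)\big].$$
To justify the limit, note that the normalized convex functions converge pointwise, by the law of large numbers, to a coercive function. Their minima therefore converge, and their values at $t=0$ give uniform integrability.

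The limit is strictly increasing in $b$. For $b=b_*$ the minimum is at $t=\lambda$, because $\psi_2'=-2\psi_1$, and it equals $\alpha-\beta$ by (4.5). The kinematic formula now gives $\Lambda/\sqrt N\to b_*$.

Next put $u_*=\sqrt{(1-\beta)\psi_2(\lambda)}/(\lambda b_*)$. Fix $0<u<u_*$, and let $\mathcal C=\mathcal C_b\cap\{\|v\|_2\le ua\}$. For a unit vector $(a,v)\in\mathcal C$,
$$g_0a+\sum_jg_jv_j\le|g_0|+\lambda b\sqrt N\,a+\Big(\sum_j(|g_j|-\lambda)_+^2\Big)^{1/2}\|v\|_2 .$$
Consequently,
$$\limsup\frac{\operatorname{sd}(\mathcal C)}N\le\max_{0\le u'\le u}\frac{\big(\lambda b+u'\sqrt{(1-\beta)\psi_2(\lambda)}\big)^2}{1+u'^2}.$$
For $b=b_*$ the right side is less than $\alpha-\beta$. This follows from (4.5) and Cauchy–Schwarz, in which equality would require $u'=u_*$. The strict inequality persists for some $b>b_*$.

For that $b$, with probability tending to one, every minimizer has $(1,v)\in\mathcal C_b\setminus\mathcal C$, and so $\|v\|_2>u$. Finally, $1+u_*^2=(\alpha-\beta)/(\lambda b_*)^2$ by (4.5). □

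We can now state the two main results. The first concerns prior information that is independent of the matrix.

**Theorem 2.** *Let $\Delta\subset S$ and $\tau$ be fixed independently of $\Phi$; they may vary with $N$. Put*
$$\theta=\sqrt{\frac{L+\tau^2M}{K}}.$$

*(i) For all finite $K<m<N$, the variables $\rho_\Delta$ and $\theta\rho_\emptyset$ have the same distribution.*

*(ii) Under (4.1), $\rho_\Delta/\theta\to\rho_0$.*

*(iii) Suppose also that $\limsup\theta\rho_0<1$. With probability tending to one, all runs of both algorithms converge to $x^*$. The common rate of the runs of Algorithm B, and the worst-case rate $R_\Delta$ of Algorithm A, are both*
$$(1+o(1))\,\theta\rho_0 .$$

*(iv) In this last case, with probability tending to one, every run of Algorithm A has rate at least $c\,\theta\rho_0$, where $c>0$ depends only on $\alpha$ and $\beta$.*

Proof: The distribution of $\Lambda$ in Lemma 4.1 does not depend on $\Delta$ or $\tau$, which proves (i). Lemma 4.2 gives $\rho_\Delta/\theta=\sqrt K/\Lambda\to\sqrt\beta/b_*=\rho_0$, which is (ii). Parts (iii) and (iv) follow from (ii), (4.3) and Theorem 1. ∎

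In particular, $\rho_0=1$ is the Donoho–Tanner curve. The threshold $\theta\rho_0=1$ is the known one for weighted $l_1$-minimization. Theorem 2 shows that IRLS attains it, and that the same expression gives the speed of IRLS throughout the region of success.

Part (i) is an identity between distributions. It does not imply that $\rho_\Delta\le\rho_\emptyset$ for a given matrix. The second result shows that this inequality can fail by a fixed margin.

**Theorem 3.** *Assume (4.1) and fix $\tau\in(0,1)$. Put*
$$\nu=\frac{\rho_0}\lambda,\qquad\rho_1=\rho_0\big[1+(1-\tau)\,\mathbb E(\nu g-1)_+\big]>\rho_0 .$$
*There is a set $\Delta^*\subset S$, depending on $\Phi$ and the signs of $x^*$, such that $|\Delta^*|/K\to\mathbb P(\nu g>1)$ and the following hold.*

*(i) Every nonempty $\Delta\subset\Delta^*$ has $\rho_\Delta>\rho_\emptyset$.*

*(ii) $\rho_{\Delta^*}\ge\rho_1-o(1)$.*

*(iii) Suppose that $\rho_0<1<\rho_1$. Then, with probability tending to one:*

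- *With no prior information, $l_1$-minimization and all runs of both algorithms recover $x^*$.*
- *With the accurate information $\Delta^*$, the vector $x^*$ is not a weighted $l_1$-minimizer. Every run of Algorithm B, and some run of Algorithm A, fails to converge to it.*

*(iv) The condition in (iii) defines an open set of pairs $(\alpha,\beta)$. It holds at $(\alpha+t,\beta)$ for all small $t>0$ whenever $(\alpha,\beta)$ satisfies (4.1) and lies on the Donoho–Tanner curve.*

Outline of the Proof: We take the null vector that attains $\rho_\emptyset$. On most of $S$ its signs are opposite to those of $x^*$, but on a positive fraction of $S$ they agree. Lowering the weights at those positions increases $\ell$.

Proof: Use the construction in Lemma 4.1 with $\Delta=\emptyset$, so that $\hat s=s/\sqrt K$. Take $a=1$, and let $v$ be a minimizer chosen as a measurable function of $(G,\mathbf g)$. The resulting null vector $h$ attains $\rho_\emptyset$. By (4.4),
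$$h_S=-\frac{s}{\sqrt K}+Uz,\qquad z=W^+(\Phi_S\hat s-\Phi_Tv),$$
where $W^+$ is the pseudoinverse.

Given $W$, the projections of $\Phi_S\hat s$ and $\Phi_T$ onto the range of $W$ are independent of $(G,\mathbf g)$. Jointly with $v$, the vector $z$ therefore has the distribution of
$$(1+\|v\|_2^2)^{1/2}\,W^+\mathbf g',$$
where $\mathbf g'$ is standard normal and $v,W,\mathbf g'$ are independent.

The vector $W^+\mathbf g'$ is rotation invariant. For a fixed unit vector $e$, the variable $1/(e^{\mathsf T}(W^{\mathsf T}W)^{-1}e)$ is $\chi^2_{m-K+2}$. Hence $\|W^+\mathbf g'\|_2^2$ is distributed as a ratio $\chi^2_{K-1}/\chi^2_{m-K+2}$, which tends to $\beta/(\alpha-\beta)$. By Lemma 4.2,
$$\|z\|_2^2\ge\frac{\beta}{\lambda^2b_*^2}-o(1)=\nu^2-o(1).$$

Put $\omega_j=\sqrt K\,s_j(Uz)_j/\|z\|_2$ for $j\in S$. The vector $\omega$ is uniform on the sphere of radius $\sqrt K$ in the hyperplane $\sum\omega_j=0$. It is thus distributed as a centered and normalized Gaussian sample. Its empirical distribution tends to the standard normal law, and its empirical second moment is $1$. Also
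$$\sqrt K\,s_jh_j=\|z\|_2\,\omega_j-1 .$$

Let $\nu'=\min(\nu,\|z\|_2)$, so that $\nu'\to\nu$, and define
$$\Delta^*=\{j\in S:\nu'\omega_j>1\}.$$
Then $|\Delta^*|/K\to\mathbb P(\nu g>1)$.

(i) and (ii). For a set $\Delta\subset S$, the functional in (2.2) takes the value $\sqrt K+(1-\tau)\sum_{j\in\Delta}s_jh_j$ at $h$. Moreover, $\|h\|=\sqrt K/\rho_\emptyset$. For $\Delta\subset\Delta^*$ this gives
$$\frac{\rho_\Delta}{\rho_\emptyset}\ge1+\frac{1-\tau}K\sum_{j\in\Delta}(\nu'\omega_j-1).$$
Every term in the sum is positive, which proves (i). For $\Delta=\Delta^*$ the right side tends to $\rho_1/\rho_0$, which proves (ii).

(iii) With probability tending to one, $\rho_\emptyset+\kappa<1<\rho_{\Delta^*}$. Theorem 1 holds for all subsets of $S$ simultaneously, so it applies to $\Delta^*$. Together with (2.3), it gives every assertion except the failure of some run of Algorithm A.

For that, choose $x^0\in F(y)$ and $\varepsilon_0>0$ with $f_{\varepsilon_0}(x^0)<f_0(x^*)$. Start from the weights that (2.1) assigns to this pair. Then (3.3) holds from $n=0$ on, which excludes convergence to $x^*$.

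(iv) Both $\rho_0$ and $\rho_1$ are continuous in $(\alpha,\beta)$, and $\rho_1>\rho_0$. By (4.2), $\lambda$ and $\rho_0$ are strictly decreasing in $\alpha$. The claim follows. ∎

On the Donoho–Tanner curve we have $\nu=1/\lambda$, and the constants of Theorem 3 simplify:
$$\frac{|\Delta^*|}{K}\to\frac{\alpha-\beta}{2(1-\beta)},\qquad\rho_1=1+\frac{(1-\tau)\beta}{2(1-\beta)}.$$

As an example, take $\alpha=0.5$, $\beta=0.18$ and $\tau=10^{-2}$. The formulas give the following rounded values.

| Accurate prior information | $\rho_\Delta$ for large $N$ | Iterations of Algorithm B per decimal digit |
|---|---|---|
| None | 0.93 | 34 |
| A fixed 18% of the support | 0.85 | 14 |
| A fixed 50% of the support | 0.66 | 5.5 |
| A fixed 90% of the support | 0.30 | 1.9 |
| The set $\Delta^*$, about 18% of the support | at least 1.03 | No convergence to $x^*$ |

# CHAPTER 5: CONCLUSION

For Gaussian matrices, accurate prior information that is independent of the matrix multiplies the convergence factor of IRLS by $\sqrt{(L+\tau^2M)/K}$. This quantifies, for the algorithms considered here, the kind of saving observed by Miosso et al. [15]. It also shows that decreasing $\tau$ gains little once $\tau^2M$ is small compared with $L$. Independence is essential: correct positions chosen with knowledge of the matrix can slow the iteration or prevent recovery.

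Three limitations remain. For Popov's unmodified rule we have the sharp worst-case rate, but for an individual run our lower bound loses a constant factor. Theorem 3 gives a lower bound on the harm that accurate information can do, and we do not claim that $\Delta^*$ is the most harmful set. Finally, our rates are asymptotic in the number of iterations, and we have not bounded the time at which they set in.
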